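\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defprop}[theorem]{Definition and Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\Rf}{\mathfrak{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\dist}{dist}

\title{An Elementary Proof of the Regularity Theorem for\\ Convolutional Neural Networks in Function Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof of the regularity theorem of Habring and Holler is given. The theorem states that a convolutional neural network with at least two layers, $L^2$ kernels, Lipschitz activation and reflection padding maps finite measures to continuous images, and functions of bounded variation to continuously differentiable images. The proof needs no Sobolev space theory and does not differentiate any hidden layer. Instead, a line segment in the output image is traced back to the input, which yields a Lipschitz estimate. Continuous differentiability then follows because the output is affine in the last kernel.
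\end{abstract}

\noindent\textbf{Key words.} Convolutional neural networks, regularity, bounded variation, mathematical imaging.

\section{Introduction}

This note deals with the smoothness of images produced by convolutional neural networks (CNNs) when images and kernels are modeled as functions of a continuous variable. For networks with $L^2$ kernels and at least two layers, Habring and Holler \cite[Theorem 2.7]{HH} treat two kinds of input: i) For a finite Radon measure, the output is continuous. ii) For a function of bounded variation, the output is continuously differentiable. Such networks therefore cannot generate jumps.

Our aim is a simpler proof of both statements, under the same hypotheses. Most of the work lies in ii), which is proved in \cite{HH} by carrying a weak derivative through the network. This takes a separate result for each operation: reflection preserves $\BV$, and it preserves $H^1$; convolution with an $L^2$ kernel maps $\BV$ to $H^1$; composition with a Lipschitz function preserves $H^1$, for which a Sobolev extension theorem is also invoked; and continuous weak derivatives are classical. We use none of these results. The triangle inequality removes all activations and biases at once, and reflection padding enters only as a folding of the plane. Apart from that, we need the Cauchy--Schwarz inequality, Tonelli's theorem, the fundamental theorem of calculus and mollification.

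Statement i) appears for a multi-layer convolutional prior in \cite[Proposition 2.2]{HH0}. Our treatment of it is the usual density argument for the continuity of a convolution, cf.\ \cite[Proposition 8.8]{Folland}, arranged so that the same approximating sequence also settles ii). We know of no proof of ii) other than that of \cite{HH}. Two ideas behind ours are familiar from elsewhere. Bounding a network by a sum over its paths, weighted with the absolute values of the weights, is the idea of the path norm \cite{NTS,GBRG}. Testing a $\BV$ function along a family of curves whose positions have bounded density underlies the test plans of \cite{ADM}. No result from these works is required. Lipschitz bounds for CNNs in function space are also given in \cite{WB,ZBS}. They concern the dependence on the input signal, whereas ours concerns the spatial variable.

\paragraph{Outline of the paper}
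Section~\ref{sec:model} recalls the network model together with two norm estimates for a single layer. In Section~\ref{sec:reg} we derive the Lipschitz estimate and deduce the theorem. For completeness, the standard smoothing of a $\BV$ function is carried out in Appendix~\ref{sec:app}.

\section{Convolutional Neural Networks with Reflection Padding}\label{sec:model}

Throughout, $\theta,\Omega,\Sigma$, with or without indices, are non-empty, bounded, open, axis-parallel rectangles in $\R^2$. The letter $C$ stands for constants depending only on the rectangles involved. We write $\Mc(\overline\theta)$ for the finite signed Radon measures on $\overline\theta$ with the total variation norm $\|\cdot\|_\Mc$. Thus $L^2(\theta)\subset L^1(\theta)\subset\Mc(\overline\theta)$ and $\|f\|_\Mc=\|f\|_1\le C\|f\|_2$. Elements of $L^1(\theta)$ are represented by real-valued Borel functions on $\overline\theta$, and kernels are extended by zero to $\R^2$. A function $\mu\in L^1(\theta)$ belongs to $\BV(\theta)$ if its distributional gradient $\D\mu$ is a finite measure, and then $\TV(\mu)=|\D\mu|(\theta)$.

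\begin{definition}[Folding and reflection]
For $\theta=(a_1,c_1)\times(a_2,c_2)$ the \emph{folding map} $\rho_\theta:\R^2\to\overline\theta$ is given by
\[
\rho_\theta(x)_i=a_i+\dist\bigl(x_i-a_i,\;2(c_i-a_i)\mathbb Z\bigr),\qquad i=1,2 .
\]
Repeated reflection of $\overline\theta$ in its sides tiles the plane, and $\rho_\theta$ maps each tile isometrically onto $\overline\theta$. The \emph{extension by reflection} of a function $f$ on $\overline\theta$ is $\Rf f=f\circ\rho_\theta$. Likewise, for $\nu\in\Mc(\overline\theta)$ the extension $\Rf\nu$ is the mirror image of $\nu$ on each tile, with shared edges counted once.
\end{definition}

This is the padding of \cite[Definition 2.3]{HH}. Since a bounded set meets only finitely many tiles, $\rho_\theta$ maps a polygonal path to a polygonal path with the same speed. Also, preimages of Lebesgue null sets under $\rho_\theta$ are null sets.

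\begin{defprop}[Padded convolution]\label{prop:conv}
For $\nu\in\Mc(\overline\theta)$ and $w\in L^2(\Sigma)$ let $(\Rf\nu*w)(x)=\int w(x-z)\dd\Rf\nu(z)$. For a function $f\in L^1(\theta)$ this reads
\begin{equation}\label{eq:conv}
(\Rf f*w)(x)=\int_\Sigma f(\rho_\theta(x-y))\,w(y)\dd y .
\end{equation}
The integral converges absolutely for almost every $x\in\Omega$, and for every $x\in\overline\Omega$ if $f\in L^2(\theta)$. Moreover,
\begin{align}
\|\Rf\nu*w\|_{L^2(\Omega)}&\le C\|\nu\|_\Mc\|w\|_2,\label{eq:M2}\\
\sup_{\overline\Omega}|\Rf f*w|&\le C\|f\|_2\|w\|_2.\label{eq:2inf}
\end{align}
\end{defprop}

\begin{proof}
Only the finitely many tiles meeting $\overline\Omega-\Sigma$ contribute. Hence \eqref{eq:2inf} is the Cauchy--Schwarz inequality, and the restriction $\eta$ of $|\Rf\nu|$ to these tiles satisfies $\|\eta\|_\Mc\le C\|\nu\|_\Mc$. Again by Cauchy--Schwarz, $\bigl(\int|w(x-z)|\dd\eta(z)\bigr)^2\le\|\eta\|_\Mc\int|w(x-z)|^2\dd\eta(z)$. Integration in $x$ gives \eqref{eq:M2}.
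\end{proof}

\begin{definition}[Function space CNN, {\cite[Definition 2.5]{HH}} with $p=2$]\label{def:cnn}
Fix rectangles $\Omega_0,\dots,\Omega_L=\Omega$ and $\Sigma_0,\dots,\Sigma_{L-1}$, and an activation $\sigma:\R\to\R$ with Lipschitz constant $K$. For an input $\mu^0=\mu\in\Mc(\overline{\Omega_0})$, kernels $w^l\in L^2(\Sigma_l)$ and biases $b^l\in\R$, set
\begin{equation}\label{eq:cnn}
\begin{aligned}
\mu^{l+1}&=\sigma(\Rf\mu^l*w^l+b^l)&&\text{on }\overline{\Omega_{l+1}},\quad l=0,\dots,L-2,\\
\NN(\mu,w,b)&=\Rf\mu^{L-1}*w^{L-1}+b^{L-1}&&\text{on }\overline\Omega .
\end{aligned}
\end{equation}
Here $\mu^l$ is reflected from $\overline{\Omega_l}$, and we abbreviate $\rho_l=\rho_{\Omega_l}$.
\end{definition}

By \eqref{eq:M2} and $|\sigma(t)|\le|\sigma(0)|+K|t|$, the hidden layers satisfy $\mu^l\in L^2(\Omega_l)$ for $1\le l\le L-1$. For $L\ge2$ the output is therefore defined at every point of $\overline\Omega$.

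\section{Regularity of the Generated Images}\label{sec:reg}

We first bound the slope of the output by the total variation of the input.

\begin{lemma}[Lipschitz estimate]\label{lem:lip}
Let $L\ge2$, $\mu\in\BV(\Omega_0)$ and $u=\NN(\mu,w,b)$. Then, for all $x,x'\in\overline\Omega$,
\[
|u(x)-u(x')|\le CK^{L-1}\TV(\mu)\,|x-x'|\prod_{l=0}^{L-1}\|w^l\|_2 .
\]
\end{lemma}

\begin{proof}
For $y=(y_0,\dots,y_{L-1})\in\Sigma_0\times\dots\times\Sigma_{L-1}$ let
\[
\Phi_y=\rho_0(\,\cdot-y_0)\circ\dots\circ\rho_{L-1}(\,\cdot-y_{L-1}),
\qquad
\dd m(y)=\prod_{l=0}^{L-1}|w^l(y_l)|\dd y_l .
\]
Thus $\Phi_y(x)\in\overline{\Omega_0}$ is the point of the input that $x$ reads through the kernel offsets $y$.

By \eqref{eq:conv} and the triangle inequality, each hidden layer satisfies, wherever it is defined,
\[
|\mu^{l+1}(z)-\mu^{l+1}(z')|\le K\int_{\Sigma_l}\bigl|\mu^l(\rho_l(z-y_l))-\mu^l(\rho_l(z'-y_l))\bigr|\,|w^l(y_l)|\dd y_l .
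\]
For $l=L-1$ the same holds on all of $\overline\Omega$, with $u$ on the left and without the factor $K$. We insert these inequalities into one another. This is permitted because, for fixed $z$, the point $\rho_l(z-y_l)$ avoids any given null set for almost every $y_l$. The result is
\begin{equation}\label{eq:unroll}
|u(x)-u(x')|\le K^{L-1}\int\bigl|\mu(\Phi_y(x))-\mu(\Phi_y(x'))\bigr|\dd m(y).
\end{equation}

Next, for every $g\in L^1(\Omega_0)$ and every $z\in\overline\Omega$,
\begin{equation}\label{eq:density}
\int|g(\Phi_y(z))|\dd m(y)\le M\|g\|_1,\qquad\text{where } M=C\prod_{l=0}^{L-1}\|w^l\|_2 .
\end{equation}
Indeed, by \eqref{eq:conv} and Tonelli's theorem, the left-hand side is the output at $z$ of the network with input $|g|$, kernels $|w^l|$, identity activation and zero biases. Apply \eqref{eq:M2} to its first $L-1\ge1$ layers and \eqref{eq:2inf} to its last layer.

Now let $f\in C^1(\R^2)$ and $x_t=x+t(x'-x)\in\overline\Omega$ for $t\in[0,1]$. Since $t\mapsto\Phi_y(x_t)$ is a polygonal path with speed $|x-x'|$, the fundamental theorem of calculus gives
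\[
\bigl|\mu(\Phi_y(x))-\mu(\Phi_y(x'))\bigr|\le|\mu-f|(\Phi_y(x))+|\mu-f|(\Phi_y(x'))+|x-x'|\int_0^1|\nabla f|(\Phi_y(x_t))\dd t .
\]
We substitute this into \eqref{eq:unroll} and apply \eqref{eq:density} to each term, in the last one for fixed $t$. With norms taken over $\Omega_0$, we obtain
\[
|u(x)-u(x')|\le K^{L-1}M\bigl(2\|\mu-f\|_1+|x-x'|\,\|\nabla f\|_1\bigr).
\]
For any $\delta>0$, mollification provides an $f$ with $\|\mu-f\|_1\le\delta$ and $\|\nabla f\|_1\le\TV(\mu)+\delta$ (Lemma~\ref{lem:smooth}). Letting $\delta\to0$ completes the proof.
\end{proof}

Both parts of the theorem now follow by approximating the last kernel.

\begin{theorem}[Regularity, {\cite[Theorem 2.7]{HH}}]\label{thm:reg}
Let $\NN$ be as in Definition~\ref{def:cnn} with $L\ge2$. Then $\NN(\mu,w,b)\in C(\overline\Omega)$ for every $\mu\in\Mc(\overline{\Omega_0})$, and $\NN(\mu,w,b)\in C^1(\overline\Omega)$ for every $\mu\in\BV(\Omega_0)$.
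\end{theorem}

\begin{proof}
Choose $v_n\in C_c^\infty(\Sigma_{L-1})$ with $v_n\to w^{L-1}$ in $L^2$, and let
\[
u_n(x)=\int v_n(x-z)\,\Rf\mu^{L-1}(z)\dd z+b^{L-1}.
\]
Differentiation under the integral sign shows that $u_n\in C^\infty(\R^2)$.

\textbf{Case 1:} Let $\mu\in\Mc(\overline{\Omega_0})$. As $\mu^{L-1}\in L^2(\Omega_{L-1})$, \eqref{eq:2inf} shows that $u_n\to\NN(\mu,w,b)$ uniformly on $\overline\Omega$. The limit is thus continuous.

\textbf{Case 2:} Let $\mu\in\BV(\Omega_0)$. The difference $u_n-u_k$ is the output of the same network with last kernel $v_n-v_k$ and last bias $0$. By Lemma~\ref{lem:lip},
\[
\sup_{\overline\Omega}|\nabla u_n-\nabla u_k|\le B\,\|v_n-v_k\|_2
\]
with $B$ independent of $n$ and $k$. So the gradients converge uniformly as well, and the limit lies in $C^1(\overline\Omega)$.
\end{proof}

\begin{remark}[By-products]\leavevmode
\begin{itemize}
\item Lemma~\ref{lem:lip} quantifies the smoothing effect of $L^2$ regularization. If $\sum_l\|w^l\|_2^2\le E$, the inequality of arithmetic and geometric means gives
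\[
\sup_{\overline\Omega}|\nabla\NN(\mu,w,b)|\le CK^{L-1}(E/L)^{L/2}\TV(\mu),
\]
whatever the biases are.
\item The proof applies equally to kernels in $L^q$ with $q=L/(L-1)$, and hence to kernels in $L^p$ for every $p\ge q$. Young's inequality, used in place of \eqref{eq:M2}, puts the $l$-th hidden layer into $L^{L/(L-l)}$. For $l=L-1$ this exponent is conjugate to $q$, so H\"older's inequality replaces \eqref{eq:2inf}. All other steps are unchanged, with $\|\cdot\|_q$ as the norm of the kernels. In particular, for each fixed $p>1$, Theorem~\ref{thm:reg} holds for all sufficiently deep networks with $L^p$ kernels.
\end{itemize}
\end{remark}

\section{Conclusion}

The regularity theorem of \cite{HH} rests on one fact: two or more convolutions with $L^2$ kernels map finite measures to bounded functions. Applied to the input, this bounds the output. Applied to the gradient of the smoothed input, as in \eqref{eq:density}, it bounds the slope of the output. Approximation of the last kernel turns these two bounds into continuity and continuous differentiability.

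\paragraph{Limitations}
This note concerns the regularity theorem only. The results of \cite[Section 3]{HH} on the convergence of discrete networks and of their training problems are neither used nor reproved. We have made no attempt to optimize the constant in Lemma~\ref{lem:lip}.

\begin{thebibliography}{9}

\bibitem{ADM} L.~Ambrosio and S.~Di Marino, \emph{Equivalent definitions of $BV$ space and of total variation on metric measure spaces}, J. Funct. Anal., 266 (2014), pp.~4150--4188.

\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{Folland} G.~B. Folland, \emph{Real Analysis: Modern Techniques and Their Applications}, 2nd ed., Wiley, 1999.

\bibitem{GBRG} A.~Gonon, N.~Brisebarre, E.~Riccietti, and R.~Gribonval, \emph{A path-norm toolkit for modern networks: consequences, promises and challenges}, arXiv:2310.01225, 2023.

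\bibitem{HH0} A.~Habring and M.~Holler, \emph{A generative variational model for inverse problems in imaging}, arXiv:2104.12630, 2021.

\bibitem{HH} A.~Habring and M.~Holler, \emph{A note on the regularity of images generated by convolutional neural networks}, arXiv:2204.10588, 2022.

\bibitem{NTS} B.~Neyshabur, R.~Tomioka, and N.~Srebro, \emph{Norm-based capacity control in neural networks}, in Proceedings of the 28th Conference on Learning Theory, 2015.

\bibitem{WB} T.~Wiatowski and H.~B\"olcskei, \emph{A mathematical theory of deep convolutional neural networks for feature extraction}, arXiv:1512.06293, 2015.

\bibitem{ZBS} D.~Zou, R.~Balan, and M.~Singh, \emph{On Lipschitz bounds of general convolutional neural networks}, arXiv:1808.01415, 2018.

\end{thebibliography}

\appendix

\section{Smoothing of the Input}\label{sec:app}

The following approximation is classical, cf.\ \cite[Theorem 3.9]{AFP}. On a rectangle it is obtained by dilating and mollifying.

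\begin{lemma}\label{lem:smooth}
For $\mu\in\BV(\theta)$ and $\delta>0$ there is $f\in C^\infty(\R^2)$ with $\|\mu-f\|_{L^1(\theta)}\le\delta$ and $\|\nabla f\|_{L^1(\theta)}\le\TV(\mu)+\delta$.
\end{lemma}

\begin{proof}
We may assume that $\theta$ is centered at $0$. Let $0<\lambda<1$, let $\phi_\varepsilon\ge0$ be a standard mollifier of radius $\varepsilon<\dist(\lambda\overline\theta,\partial\theta)$, and put $f(x)=\int_\theta\phi_\varepsilon(\lambda x-z)\mu(z)\dd z$. For $x\in\theta$ we have $\phi_\varepsilon(\lambda x-\cdot)\in C_c^\infty(\theta)$, so the definition of $\D\mu$ gives
\[
\nabla f(x)=\lambda\int_\theta\phi_\varepsilon(\lambda x-z)\dd\D\mu(z),
\qquad\text{and hence}\qquad
\|\nabla f\|_{L^1(\theta)}\le\lambda^{-1}\TV(\mu).
\]
In $L^1(\theta)$ we have $f\to\mu(\lambda\,\cdot)$ as $\varepsilon\to0$, and $\mu(\lambda\,\cdot)\to\mu$ as $\lambda\to1$. Choose first $\lambda$ close to $1$ and then $\varepsilon$ small.
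\end{proof}

\end{document}
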